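# The Knuth-Yao Problem Has Subquadratic Amortized Updates at One Interior Finger but, under SETH, Not at Arbitrary Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Golin, Larmore and Zhang showed that a Knuth-Yao dynamic program on $N$ keys, such as the one for optimal binary search trees, can be updated in $O(N)$ time when a key is added at either end. We ask what happens when keys are added in the *interior*, where one new key can change $\Theta(N^2)$ entries of the table.

If all insertions are made at one finger, or arrive in increasing order, we maintain the exact optimum in $O(N\log(NW))$ amortized time for integer costs at most $W$, and in $O(N^{3/2})$ amortized time for real costs. If the positions are arbitrary, then under the Strong Exponential Time Hypothesis (SETH) no algorithm for the general Knuth-Yao problem achieves $O(N^{2-\varepsilon})$ amortized time. This already holds for $O(\log N)$ fingers and polynomially bounded costs. The same construction shows, unconditionally, that computing just the optimal value of a general Knuth-Yao problem requires $\Omega(N^2)$ probes of the cost function.

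Key Words and Phrases: Dynamic programming, quadrangle inequality, binary search tree, online computation, lower bounds

## 1. Introduction

### 1.1. History

Knuth [1971] constructed optimal binary search trees in quadratic time. Yao [1980] extended his method to every recurrence

$$B_{i,i}=0,\qquad B_{i,j}=w(i,j)+\min_{i<t\le j}\,(B_{i,t-1}+B_{t,j})\quad(0\le i<j\le n)\tag{1}$$

in which $w$ is monotone under inclusion and satisfies the quadrangle inequality. We call this the Knuth-Yao (KY) problem.

Bein et al. [2009] showed that each row, column and diagonal of the table $B$ consists of the row minima of a totally monotone matrix. This brings the problem within reach of the SMAWK [Aggarwal et al. 1987] and LARSCH [Larmore and Schieber 1991] algorithms. It also gives an online algorithm that adds a new smallest or largest key in linear time.

A key added at an end leaves the old table intact. A key added anywhere else affects every interval that contains it, and we know of no earlier exact method that beats quadratic recomputation. Golin et al. [2018] maintain search trees under arbitrary insertions, but only within an additive constant of the optimal search cost. Other dynamic programs give conflicting guidance. Unit-cost string alignment can be updated anywhere in near-linear time [Charalampopoulos et al. 2020], whereas tree edit distance and related problems have strong conditional lower bounds for updates [Hu et al. 2025].

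In this article we show that, for the KY problem, the answer depends on the number of places at which keys arrive. We also settle a static question. SMAWK reads only a small part of its matrix, so one might hope to find the single value $B_{0,n}$ from a small part of $w$. We prove that a constant fraction of $w$ must be read.

### 1.2. Definitions

Insertions change ranks, so we name each subproblem by the two keys that bound it.

*Definition 1.* An *instance* is an ordered set of keys with a cost $c(x,y)\ge0$ for each pair $x<y$, such that for all $x\le x'<y\le y'$,

$$c(x',y)\le c(x,y')\qquad\text{and}\qquad c(x,y)+c(x',y')\le c(x',y)+c(x,y').\tag{2}$$

The second condition is the *quadrangle inequality* (QI). We call such a function $c$ *admissible*.

Sums of admissible functions are admissible, and so are their restrictions to subsets of the keys.

*Definition 2.* If $x$ and $y$ are adjacent, the only *tree for* $(x,y)$ is a leaf, of cost $0$. Otherwise a tree for $(x,y)$ consists of a *node* of cost $c(x,y)$, a *root* key $z$ with $x<z<y$, and trees for $(x,z)$ and $(z,y)$. Let $T(x,y)$ be the least total cost of a tree for $(x,y)$. The *optimum* of the instance is the value of $T$ at its first and last keys.

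For keys $k_0<\dots<k_{n+1}$, setting $w(i,j)=c(k_i,k_{j+1})$ gives $B_{i,j}=T(k_i,k_{j+1})$, and (2) becomes Yao's hypothesis. Nonnegativity is harmless, because adding a constant to $w$ changes the cost of all trees equally. For search trees, $c(x,y)$ is the weight of the searches that fall strictly between $x$ and $y$.

We write $[p]=\{0,\dots,p-1\}$ and $s^+=\max(s,0)$. The expression $\mathbf 1[\cdot]$ is $1$ if its condition holds and $0$ otherwise. Algorithms for integers run on a word RAM in which a cost fits in $O(1)$ words. Real costs are only added, subtracted and compared.

### 1.3. Mathematical Framework

We use three known results.

LEMMA 1 [Yao 1980]. *In every instance, $T$ satisfies the QI.*

It follows that, for $x<x'<y$,

$$T(x,y)-T(x',y)\ \text{ is nonnegative and nondecreasing in }y.\tag{3}$$

For nonnegativity, take $y$ to be the successor of $x'$. The mirror image of (3) holds as well.

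LEMMA 2 [Bein et al. 2009, Lemma 6]. *Suppose $T$ is known on an instance with $N$ keys. After a new last key or a new first key is added, the new values of $T$ can be found in $O(N)$ time.*

LEMMA 3 [Larmore and Schieber 1991]. *Let $t_{h,j}$, for $0\le h<j\le N$, satisfy the QI. Suppose $e_0$ is given and each later $e_j$ is computable in $O(1)$ time from $\min_{h<j}(e_h+t_{h,j})$. Then all these minima can be found in $O(N)$ time.*

### 1.4. Online Algorithms

In the *insertion problem* we start with an instance and receive new keys one at a time. Each key comes with its costs to the keys already present. Old costs do not change, and $c$ remains admissible. After each insertion we must report the optimum. Throughout, $N$ is the final number of keys, and total times include the time spent on the initial instance.

Insertions before the first key or after the last are the problems of Bein et al. For search trees, an interior insertion adds a key to the dictionary while the distribution of search arguments stays fixed. Section 6.1 treats keys that bring new weight with them.

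A *finger* sits in the gap between two adjacent keys. An *insertion at the finger* puts a new key in that gap and specifies whether the finger ends up just to its left or just to its right.

THEOREM 1. *Suppose that all insertions are made at one finger, or that all are interior and arrive in increasing order. Then the insertion problem can be solved in total time $O(N^2\log(NW))$ for integer costs at most $W$, and $O(N^{5/2})$ for real costs. An optimal tree can be output at any moment in $O(N)$ time.*

Recomputing after every insertion takes $O(N^3)$ time in total. In general this is essentially the best possible.

THEOREM 2. *Assume SETH. For every $\varepsilon>0$ there is a constant $\kappa$ such that the insertion problem, with at most $\kappa\log N$ fingers and admissible integer costs at most $N^\kappa$, cannot be solved in total time $O(N^{3-\varepsilon})$. This holds even if all insertions are known in advance.*

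THEOREM 3. *Any randomized algorithm that finds the optimum, or an optimal tree, of every instance with $N$ keys with probability at least $2/3$ reads $\Omega(N^2)$ values of $c$ in expectation on some instance. This holds even for polynomially bounded integer costs.*

Theorems 2 and 3 concern general admissible costs. We make no lower bound claim for the special costs of binary search trees.

Sections 2 and 3 prove Theorem 1. Section 4 builds hard instances, and Section 5 derives Theorems 2 and 3 from them. Section 6 contains the extension to new weights, and reductions that explain why Theorem 1 is amortized and limited to one finger.

## 2. The Outside Decomposition

Let $x_0<\dots<x_I$ be the keys to the left of the finger, and let $y_0>\dots>y_J$ be those to its right. The values $T(x_h,x_i)$ and $T(y_j,y_h)$ never change, and Lemma 2 extends them as keys arrive. The values $T(x_i,y_j)$ do change. We replace them by a table that does not, in the spirit of the outside probabilities of Baker [1979].

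*Definition 3.* Let $P_{i,j}$ be the optimum of the instance restricted to the keys $x_0,\dots,x_i,y_j,\dots,y_0$. Let $E_{i,j}=P_{i,j}+c(x_i,y_j)$.

The current optimum is $P_{I,J}$. An insertion at the finger only appends a row or a column to $P$.

LEMMA 4. *We have $P_{0,0}=0$, and for $(i,j)\ne(0,0)$,*

$$P_{i,j}=\min\Big\{\min_{h<i}\big(E_{h,j}+T(x_h,x_i)\big),\ \min_{h<j}\big(E_{i,h}+T(y_j,y_h)\big)\Big\}.\tag{4}$$

PROOF. In a tree on these keys, the parent of the leaf $(x_i,y_j)$ has root $x_i$ or $y_j$. In the first case the parent is a node $(x_h,y_j)$ with $h<i$, and its other child is a tree for $(x_h,x_i)$. Replacing the parent and its descendants by a leaf leaves a tree on $x_0,\dots,x_h,y_j,\dots,y_0$. Conversely, any two such trees can be joined in this way. This gives the first term, and the second is symmetric. □

Suppose row $I$ is being appended. The second terms of (4), over all $j$, form one instance of Lemma 3. The first terms are the difficulty: they ask for the minimum of one new row in each of $J+1$ totally monotone matrices. SMAWK and LARSCH discard columns by examining later rows, and here the later rows belong to keys that have not arrived. Bar-Noy et al. [2009] avoid such lookahead for a restricted class of Monge matrices. We instead use the fact that our $J+1$ matrices differ only by column offsets, so that they can be watched together.

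## 3. Online Algorithms with One Finger

The next lemma combines the candidate list of Hirschberg and Larmore [1987], certificates as in kinetic data structures [Basch et al. 1999], and slack halving for threshold detection [Cormode et al. 2011; Qiao et al. 2016]. Rounding slacks to powers of two is an idea of Zhang et al. [2022].

LEMMA 5. *Let numbers $t_{h,i}$, for $0\le h<i<N$, be revealed online, those with second index $i$ at time $i$. Suppose $t_{h,i}-t_{h',i}$ is nonnegative and nondecreasing in $i$ whenever $h<h'<i$. There are at most $N$ clients. At time $i$ a client may submit offsets $e_h$ with $h<i$, always in increasing order of $h$. It may also ask for the minimum of $e_h+t_{h,i}$ over the offsets it has submitted, together with a minimizer.*

*Each question can be answered in $O(1)$ time. All other work takes $O(N^2\log(NU))$ time if the numbers are integers of absolute value at most $U$, and $O(N^{5/2})$ time if they are real.*

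PROOF. For $h<h'$, once

$$t_{h,i}-t_{h',i}\ge e_{h'}-e_h\tag{5}$$

holds, it holds forever, and the client has no further use for $h$. Each client keeps a list of indices along which $e_h+t_{h,i}$ strictly increases. The head of the list answers its questions.

For each pair $h<h'$ of neighbors in a list we set an *alarm*, which must fire at the first time (5) holds. When it fires we delete $h$ and cancel the alarms involving $h$. Whenever a submission or a deletion makes two indices neighbors, we test (5) at once, and either delete the smaller index or set an alarm. There are $O(N^2)$ alarms in all. It remains to detect when they fire.

*Integers.* Given $h<h'$, let $\mu$ be the integer in $(h,h']$ that is divisible by the highest power of two. It is the first multiple of that power after $h$, and the last one up to $h'$. The left side of (5) is the sum of two *counters*,

$$t_{h,i}-t_{\mu,i}\qquad\text{and}\qquad t_{\mu,i}-t_{h',i}.$$

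Only $O(N\log N)$ counters arise in this way, and they are shared by all clients. Each is nonnegative and nondecreasing. We recompute all existing counters at every time step.

The *slack* $\sigma\ge1$ of an alarm is the right side of (5) minus the left side. Its *level* is $k=\max(0,\lfloor\log_2\sigma\rfloor-1)$, so that

$$2(2^k-1)<\sigma<4\cdot2^k.$$

We file the alarm in bucket $k$ of both its counters. After updating the counters, we inspect the alarms in bucket $k$ of each counter $C$ for which $\lfloor C/2^k\rfloor$ has changed. An inspected alarm fires if its slack is no longer positive. Otherwise it is filed again at its current level.

If an alarm is not inspected, each of its counters has grown by at most $2^k-1$ since it was last filed, so its slack is still positive. Hence no alarm fires late. If one counter causes five inspections at level $k$, then it has grown by more than $4\cdot2^k$, and the alarm has fired. Levels never increase, so each alarm is inspected $O(\log(2U))$ times.

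The affected buckets of a counter are those up to the highest bit in which its old and new values differ. With a bit mask of nonempty buckets and constant-time most-significant-bit computation [Fredman and Willard 1993], we find them in $O(1)$ time per counter and per nonempty bucket. The total time is $O(N^2\log N+N^2\log U)$.

*Reals.* For each pair with $h'-h\le\sqrt N$, keep the alarms of all clients for that pair in one heap, ordered by $e_{h'}-e_h$. At each time step, test the tops of these $O(N^{3/2})$ heaps, removing alarms as they fire. The alarms of one client span disjoint ranges, so at most $\sqrt N$ of them have $h'-h>\sqrt N$. Test all of these directly. The tests take $O(N^{3/2})$ time per step, and the heap operations take $O(N^2\log N)$ time in all. □

PROOF OF THEOREM 1. We may assume that $N$ is known within a factor of two, by restarting whenever the number of keys doubles. We keep two copies of the structure of Lemma 5. In the first, $t_{h,i}=T(x_h,x_i)$, and each column $j$ is a client with offsets $E_{h,j}$. The hypothesis of the lemma is (3). The second copy is the mirror image.

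Suppose $x_I$ has just been inserted on the left of the finger.

1. Compute all $T(x_h,x_I)$ by Lemma 2, and advance the first structure to time $I$.
2. Let each column $j\le J$ submit those $E_{h,j}$ with $h<I$ that it has not yet submitted, and ask for its minimum. This is the first term of (4).
3. Compute $P_{I,0},\dots,P_{I,J}$ by Lemma 3, with $t_{h,j}=T(y_j,y_h)$ and $e_h=E_{I,h}$.

Insertion on the right is symmetric. The initial keys are fed in by the same procedure, from the outside inward. Apart from Lemma 5, the work is $O(N)$ per key. All values are at most $NW$, which gives the stated bounds. Recording the minimizers lets us trace out an optimal tree in $O(N)$ time.

For insertions in increasing order, start with the finger just after the first key. Before inserting $z$, move the finger past each old key $y_J<z$. To do this, drop column $J$ and insert the same key on the left. The remaining entries of $P$ keep their meaning. Nothing more is inserted on the right, so the second structure is not needed again. Each key is inserted at most twice. □

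## 4. The Layer Construction

The table $T$ always satisfies the QI. We now show that its top entry can nevertheless depend on the maximum of an arbitrary matrix hidden deep inside the instance. We do this by wrapping an instance in layers of new keys.

### 4.1. Ported Instances

A *block* is a set of consecutive keys. A matrix is *graded* if, after a zero row is appended, each row minus the next is nonnegative and nondecreasing. Equivalently, it is nonnegative, Monge, nonincreasing down each column and nondecreasing along each row.

*Observation 1.* The following functions are admissible.

(a) The function $\mathbf 1[x\le s,\ y\ge s']$, for fixed $s$ and $s'$. In particular, the *toll* $\chi_Z(x,y)=\mathbf 1[x<\min Z,\ y>\max Z]$ of a block $Z$ is admissible.

(b) The *spread* $\hat g$ of a graded matrix $g$ on $X\times Y$, where $X<Y$ are blocks. It is $0$ if $x>\max X$ or $y<\min Y$. Otherwise it is $g(\max(x,\min X),\min(y,\max Y))$.

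(c) The *extension* $\bar c(x,y)=c(\bar x,\bar y)$ of an admissible $c$ to new keys placed at either end. Here $\bar x$ is the old key nearest to $x$, and $c(x,x)=0$.

Part (a) is immediate. For (b), bordering $g$ with a zero last row and a zero first column keeps it Monge and monotone, and $\hat g$ merely repeats rows and columns of this matrix. For (c), the only new case of (2) is $\bar x'=\bar y$. Then $\bar x=\bar x'$ or $\bar y=\bar y'$, and the QI is an equality.

We use two simple facts repeatedly. If $c(x,y)=0$, then $T(x,y)=0$. If a node pays the toll of $Z$ and its root is not in $Z$, then one of its children is a node that pays the toll again.

*Definition 4.* An instance is *ported*, of *type* $(p,q)$, if its keys form three nonempty blocks $A<C<B$ with $|A|=p$ and $|B|=q$, such that

- $c$ vanishes on pairs inside $A$ and on pairs inside $B$, and
- every pair in $A\times B$ has an optimal tree with its root in $C$.

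We identify the *ports* $A$ and $B$ with $[p]$ and $[q]$. The *rim* consists of the pairs $(0,b)$ and $(a,q-1)$ in $A\times B$. The instance is *strict* if, on $A\times B$, all the differences

$$T(a,b)-T(a+1,b),\qquad \Delta(a,b):=T(a,b+1)-T(a,b),\qquad \Delta(a,b)-\Delta(a+1,b)$$

are at least $2$.

The *trivial* ported instance has one middle key and all costs zero.

*Definition 5.* Fix a ported instance, called the *reference*. A *variant* is a ported instance with the same ports and the same costs on the rim, whose table $T'$ satisfies $0\le T-T'\le1$ on $A\times B$. Its middle keys may be different. The matrix $G=T-T'$ on $A\times B$ is its *gain*.

We define four operations: reward, stretch, copy and fold. Each is designed from the reference and is then applied to both the reference and the variant. Each produces two ported instances with equal rim costs, so the result is again a variant provided that its gain $G^+$ is at most $1$. Each also has a mirror image, obtained by reversing the order of the keys.

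LEMMA 6 (REWARD). *Let $M$ be a matrix on $A\times B$ with entries in $[0,1]$ that vanishes on the rim. Without adding keys, we can make the reference strict and obtain $G^+=G+M$.*

PROOF. Let $f(a,b)=2(p-a)(b+1)$. Both $f$ and $f-M$ are graded. Add the spread of $f$ to the reference and the spread of $f-M$ to the variant. These spreads vanish off $A\times B$. Every tree for $(a,b)$ pays the new term at its top node, and a tree rooted in $C$ pays it nowhere else. So the two tables increase by exactly $f$ and $f-M$. Strictness follows from (3) and its mirror image. □

We tacitly apply Lemma 6 with $M=0$ before each of the other operations, so the reference may always be assumed strict. Gains will pass through those operations by the following rule.

*Observation 2.* Call $S$ the *sharp minimum* of a function $\Phi$ if $\Phi=\min\Phi$ on $S$ and $\Phi\ge\min\Phi+1$ elsewhere. In that case, if $0\le G\le1$, then $\min(\Phi-G)=\min\Phi-\max_S G$.

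To produce sharp minima we use two functions of the reference,

$$\rho(b)=T(0,b)+c(0,b)+b,\qquad \lambda(a)=T(a,q-1)+c(a,q-1)-a.$$

The first is increasing and the second is decreasing.

*Observation 3.* For any $a$, any $b^*$ and any $\theta\in\{0,1\}$, the function

$$b\mapsto T(a,b)+\theta\,c(0,b)+(\rho(b^*)-\rho(b))^+$$

has the sharp minimum $\{b^*\}$. Symmetrically, for any $b$, the function

$$a\mapsto T(a,b)+\theta\,c(a,q-1)+(\lambda(a^*)-\lambda(a))^+$$

has the sharp minimum $\{a^*\}$.

Indeed, from $b$ to $b+1$ the first two terms together rise by at least $1$ and, by Lemma 1, by at most $\rho(b+1)-\rho(b)-1$. The last term falls by $\rho(b+1)-\rho(b)$ if $b<b^*$, and is constant otherwise.

### 4.2. One-Sided Layers

A *side instance* has a first key $z$, a final block $Y=[q']$ that does not contain $z$, and a cost $c_s$ that vanishes inside $Y$. We write $T_s$ for its table. The *empty* side instance has only the keys $z$ and $Y$, and all costs zero.

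LEMMA 7. *Place a side instance to the right of a ported instance, and let $g$ be graded on $B\times Y$. Let $V\ge1$ be an upper bound on $T$, $T_s$, $c_s$ and $g$. Put*

$$c^+=\bar c+\bar c_s+\hat g+2V\chi_{\{z\}}+7V\chi_B.$$

*The result is ported, with ports $A$ and $Y$, and*

$$\begin{aligned}c^+(a,y)&=c(a,q-1)+c_s(z,y)+g(0,y)+9V,\\ T^+(a,y)&=c^+(a,y)+c_s(z,y)+2V+T_s(z,y)+\min_{b\in B}\big(T(a,b)+g(b,y)\big).\end{aligned}\tag{6}$$

PROOF. Costs inside each of the two given instances are unchanged, and $c^+(b,z)=0$ for $b\in B$. For a pair $(b,y)\in B\times Y$, the root $z$ gives subtrees of total cost $T_s(z,y)\le V$. Any other root pays the toll $2V$ again. Hence

$$T^+(b,y)=g(b,y)+c_s(z,y)+2V+T_s(z,y)\le5V.$$

For a pair $(a,y)\in A\times Y$, a root $b\in B$ gives subtrees of total cost $T(a,b)+T^+(b,y)\le6V$. Any other root pays the toll $7V$ again. □

LEMMA 8 (STRETCH). *If $p+2q'-1\le q$, then by adding $q'+1$ keys we can obtain type $(p,q')$ and*

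$$G^+(a,y)=\max\{G(a,a+2y),\ G(a,a+2y+1)\}.$$

PROOF. Extend $\Delta$ by setting $\Delta(a,b)=\Delta(0,b)+1$ for $a<0$, and $\Delta(a,b)=0$ for $a\ge p$. Apply Lemma 7 with the empty side instance and

$$g(b,y)=\sum_{s=b}^{q-2}\Delta(s-2y,s).$$

This matrix is graded, because $\Delta(b-2y,b)$ is nonnegative and nondecreasing in $y$.

From $b$ to $b+1$, the quantity $T(a,b)+g(b,y)$ changes by $\Delta(a,b)-\Delta(b-2y,b)$. By strictness, this change is at most $-1$ for $b<a+2y$, zero for $b=a+2y$, and at least $1$ for $b>a+2y$. So the sharp minimum is $\{a+2y,\,a+2y+1\}$. The other terms of (6) agree in the reference and the variant, and Observation 2 finishes the proof. □

The next side instance turns insertions at one finger into arbitrary vectors.

*Definition 6.* Let $v_1,\dots,v_m$ be functions from $Y$ to $[0,1]$, and let $v_0=0$. The *driver* for these vectors has the keys

$$z=\ell_0<\ell_1<\dots<\ell_m<r_m<\dots<r_1<r_0<Y.$$

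Define a matrix $e$ by

$$e(\ell_\tau,y)=2(2m+1-\tau)(y+1),\qquad e(r_\tau,y)=2\tau(y+1)-v_\tau(y).$$

With $L=4(2m+1)q'+1$, the cost of the driver is

$$c_s(x,x')=\hat e(x,x')+L\,\mathbf 1[x\le\ell_m,\ x'\ge r_m]+L\,\mathbf 1[x\le\ell_0,\ x'\ge r_m].$$

In *round* $\tau$, the keys $\ell_\sigma$ and $r_\sigma$ are present only for $\sigma\le\tau$.

Consecutive rows of $e$ differ by $2(y+1)$ plus a function with values in $[-1,1]$, and the last row is zero, so $e$ is graded. Moving to the next round takes two insertions at one finger. Only costs that involve $r_\tau$ depend on $v_\tau$.

LEMMA 9. *In every round $\tau\ge1$, we have $T_s(z,y)=3L+4(2m+1)(y+1)-v_\tau(y)$.*

PROOF. Choose the root $\ell_\tau$, and then the root $r_\tau$ for $(\ell_\tau,y)$. The nodes $(z,y)$, $(\ell_\tau,y)$ and $(r_\tau,y)$ together cost the stated amount, which is less than $4L$. The pair $(\ell_\tau,r_\tau)$ is a leaf. If the root of $(r_\tau,y)$ is $r_0$, all other nodes cost nothing.

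Every tree that begins differently costs at least $4L$. Its top node pays $2L$, and there are three cases.

- If the root is at least $r_\tau$, the left child is a node that pays $2L$.
- If the root is less than $\ell_\tau$, the right child pays $L$. Both $\ell_\tau$ and $r_\tau$ lie strictly inside that child, so one of its children is a node that pays $L$ too.
- If the root is $\ell_\tau$ and the root $x$ of $(\ell_\tau,y)$ exceeds $r_\tau$, then $(\ell_\tau,y)$ and $(\ell_\tau,x)$ each pay $L$. □

LEMMA 10 (COPY). *Let $\pi:[q']\to[q]$ be nondecreasing. By adding $q'+1$ keys we can obtain type $(p,q')$ and $G^+(a,y)=G(a,\pi(y))$. With a driver and $O(q'+m)$ new keys we can instead obtain, in round $\tau\ge1$,*

$$G^+(a,y)=G(a,\pi(y))+v_\tau(y).$$

PROOF. Apply Lemma 7 with $g(b,y)=(\rho(\pi(y))-\rho(b))^+$. This matrix is graded because $s\mapsto s^+$ is convex and nondecreasing. By Observation 3, the sharp minimum in (6) is $\{\pi(y)\}$. For the first claim use the empty side instance. For the second, give the variant the driver in round $\tau$, and give the reference the driver in round $1$ with all vectors zero. These have the same costs $c_s(z,y)$, so Lemma 9 and Observation 2 apply. □

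### 4.3. The Fold

In a one-sided layer the minimizer $b$ moves monotonically with $y$, as it must by total monotonicity. The last operation makes it jump back. It does so by switching the order in which two keys are used as roots.

LEMMA 11 (FOLD). *By adding $p+2q+2$ keys we can obtain type $(p,2q)$ and*

$$G^+(x,y)=G(x,\ y\bmod q).$$

PROOF. Add blocks $X=[p]$ and $Y=[2q]$ and two single keys $d,d'$, in the order

$$X<d<A<C<B<d'<Y.$$

Let $U$ be the largest of $p$, $q$ and the optimum of the reference. Put $K=7U$ and $H=25U$. Extend $\rho$ by setting $\rho(b)=\rho(0)$ for $b<0$ and $\rho(b)=\rho(q-1)$ for $b\ge q$. The following matrices are graded:

$$\begin{aligned}g_1(x,a)&=(\lambda(x)-\lambda(a))^+&&\text{on }X\times A,\\ g_2(b,y)&=(\rho(y)-\rho(b))^++(\rho(y-q)-\rho(b))^+&&\text{on }B\times Y,\\ g_3(x,b)&=\rho(b)+K&&\text{on }X\times B,\\ g_4(a,y)&=2K\,\mathbf 1[y\ge q]&&\text{on }A\times Y.\end{aligned}$$

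Note that $\rho\le3U$, $g_1\le3U$ and $g_2\le6U$. Set

$$c^+=\bar c+\hat g_1+\hat g_2+\hat g_3+\hat g_4+H\chi_A+H\chi_B.$$

Old costs are unchanged. The roots $d$ and $d'$ show that $T^+(x,a)=g_1(x,a)$ and $T^+(b,y)=g_2(b,y)$. Moreover,

$$\begin{aligned}c^+(a,y)&=\big(c(a,q-1)+g_2(0,y)\big)+2K\,\mathbf 1[y\ge q]+H,\\ c^+(x,b)&=\big(c(0,b)+g_1(x,p-1)+\rho(b)\big)+K+H.\end{aligned}\tag{7}$$

Both large parentheses lie in $[0,K]$. So the smaller of these two costs is $c^+(a,y)$ if $y<q$, and $c^+(x,b)$ if $y\ge q$. In either case it is at most $2K+H$.

Consider a tree for $(x,y)\in X\times Y$. It may have a root $a\in A$ whose right child has a root $b\in B$. It may have a root $b\in B$ whose left child has a root $a\in A$. Every other tree pays at least $2H$ in tolls below its top node. Therefore

$$T^+(x,y)=c^+(x,y)+\min_{a,b}\Phi(a,b),\tag{8}$$

where

$$\Phi(a,b)=T(a,b)+g_1(x,a)+g_2(b,y)+\min\{c^+(a,y),\,c^+(x,b)\},$$

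because $\Phi\le24U+H<2H$. The same argument applies to the variant, with $\Phi-G$ in place of $\Phi$, since the only old costs that occur in (7) and in $c^+(x,y)$ are rim costs. In particular, both new instances are ported.

Up to terms that do not depend on $a$ or $b$, we have

$$\Phi(a,b)=T(a,b)+(\lambda(x)-\lambda(a))^++(\rho(y\bmod q)-\rho(b))^++\begin{cases}c(a,q-1)&\text{if }y<q,\\ c(0,b)&\text{if }y\ge q.\end{cases}$$

For $y<q$ this holds because the second term of $g_2$ vanishes. For $y\ge q$ the first term of $g_2$ is $\rho(q-1)-\rho(b)$, which cancels the $\rho(b)$ in (7).

Apply Observation 3 first in $a$, for each fixed $b$, and then in $b$. It shows that the sharp minimum of $\Phi$ is the single point $(x,\ y\bmod q)$. Observation 2 finishes the proof. □

LEMMA 12 (COLLAPSE). *If $p$ and $q$ are powers of two, then $O(\log(p+q))$ operations, adding $O(p+q)$ keys in all, yield type $(1,1)$ and gain $\max_{a,b}G(a,b)$.*

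PROOF. By symmetry, suppose $p\le q$ and $q\ge2$. Fold, and then stretch with $q'=q/2$. The stretch is allowed because $p+q-1\le2q$. We obtain type $(p,q/2)$ and the gain

$$\max_{\beta\in\{0,1\}}G\big(a,\ (a+2y+\beta)\bmod q\big).$$

The numbers $2y+\beta$ cover all residues modulo $q$, so the largest entry of the gain is unchanged. Repeat, always halving the larger port. A step adds $O(\max(p,q))$ keys, and this maximum halves at least once in every two steps. □

For type $(1,1)$, the gain is simply the difference between the two optima.

*Observation 4.* Suppose $h$ operations are applied, starting from a reference with integer costs and optimum $O(N^2)$, where $N$ is the final number of keys.

(a) The costs of the reference are integers of size $2^{O(h)}N^2$. Indeed, if $U\ge N^2$ bounds the optimum, then one operation adds only terms of size $O(U)$. By Lemma 6, (6) and (8), the new optimum is $O(U)$.

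(b) The construction takes $O(hN^2)$ time, using one run of the static KY algorithm per operation. Any cost of a variant can then be evaluated in $O(h)$ time.

(c) The terms that later operations add do not depend on which driver keys are present. So there is one admissible function on the keys of all rounds, and the variant for round $\tau$ is its restriction. Extensions copy only costs that involve a first or last key, so it remains true that only costs involving $r_\tau$ depend on $v_\tau$. Hence the rounds form a valid insertion sequence.

## 5. Lower Bounds

### 5.1. The Static Problem

PROOF OF THEOREM 3. Let $m$ be a power of two. Start with the trivial instance of type $(m,m)$, apply a reward $M$, and collapse. The result has $O(m)$ keys, and its costs are polynomially bounded by Observation 4. A final copy without a driver pads it to exactly $N$ keys, where $m=\Theta(N)$. The optimum of the variant is less than that of the reference by $\max M$.

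Let $M$ have a single $1$, at any of the $(m-1)^2$ positions off the rim. Extensions never copy such a position. So the variant differs from the reference in exactly one value of $c$, and its optimum is smaller by $1$.

The runs of an algorithm on the two instances coincide until that value is read. When run on the reference, the algorithm must therefore read the value with probability at least $1/3$. Summing over all positions gives $(m-1)^2/3$ expected probes. The bound for finding a tree follows, since the cost of a tree can be evaluated with $N$ further probes. □

### 5.2. Many Fingers

In the *three-vector orthogonality problem* we are given three lists of at most $m$ vectors in $\{0,1\}^D$. We must decide whether some $\alpha,\beta,\gamma$, one from each list, satisfy $\sum_k\alpha[k]\beta[k]\gamma[k]=0$. We use the following standard consequence of the reduction of Williams [2005] and the sparsification lemma [Impagliazzo et al. 2001].

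LEMMA 13. *Assume SETH. For every $\varepsilon>0$ there is a constant $\kappa_0$ such that this problem, with $D=\kappa_0\log m$, cannot be solved in $O(m^{3-\varepsilon})$ time.*

As in Abboud and Vassilevska Williams [2014], the updates will run through one of the lists.

PROOF OF THEOREM 2. We may assume $\varepsilon<1$. Take $\kappa_0$ from Lemma 13 for $\varepsilon/2$. After repeating vectors, we may assume that $m$ is a power of two and that the lists are $\alpha_1,\dots,\alpha_{m-1}$, then $\beta_0,\dots,\beta_{m-1}$, and then $\gamma_1,\dots,\gamma_m$. Subscripts of $\beta$ are read modulo $m$. Put $\delta=1/(2D)$.

Start with the trivial instance of type $(2m,m)$, with gain $G_0=0$. For $k=1,\dots,D$, perform four operations.

1. Fold, obtaining type $(2m,2m)$.
2. Copy with $q'=4m$ and $\pi(t)=\lfloor t/2\rfloor$, using a new driver for the vectors
$$v_\tau(t)=\delta\big(1-\mathbf 1[t\text{ odd}]\,\gamma_\tau[k]\big).$$
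3. Apply the reward
$$M(2i,t)=\delta\big(1-\mathbf 1[t\text{ even}]\,\alpha_i[k]\,\beta_{\lfloor t/2\rfloor+(k-1)i}[k]\big)$$
for $1\le i<m$ and $t<4m-1$, with all other entries zero. This matrix vanishes on the rim.
4. Stretch with $q'=m$, returning to type $(2m,m)$.

Put all drivers in round $\tau$, and let $G_k$ be the gain after stage $k$. No gain up to that point exceeds $2k\delta\le1$, so the lemmas of Section 4 apply throughout.

In row $2i$, with $1\le i<m$, the stretch chooses between $t=2(i+y)$ and $t=2(i+y)+1$. Both are less than $4m-1$, and both lead through the copy and the fold to column $(i+y)\bmod m$. Hence

$$\begin{aligned}G_k(2i,y)&=G_{k-1}\big(2i,(i+y)\bmod m\big)+\delta\max\big\{2-\alpha_i[k]\beta_{y+ki}[k],\ 2-\gamma_\tau[k]\big\}\\ &=G_{k-1}\big(2i,(i+y)\bmod m\big)+\delta\big(2-\alpha_i[k]\,\beta_{y+ki}[k]\,\gamma_\tau[k]\big).\end{aligned}$$

Since $(i+y)+(k-1)i=y+ki$, the same vector $\beta$ occurs at every stage. Therefore

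$$G_D(2i,y)=1-\delta\sum_{k=1}^D\alpha_i[k]\,\beta_{y+Di}[k]\,\gamma_\tau[k].$$

In all other rows only the drivers contribute, so there $G_D\le1/2$.

Now collapse. In round $\tau$, the optimum is exactly $1$ below that of the reference if and only if $\gamma_\tau$ belongs to an orthogonal triple.

There are $N=O(mD)$ keys and $D$ fingers, and each round consists of $2D$ insertions. Multiply all costs by $2D$. By Observation 4 they become integers of size $2^{O(D+\log m)}$, which is at most $N^\kappa$ for a suitable $\kappa\ge\kappa_0$, and all of them can be computed in advance in $O(N^2\log N)$ time. An algorithm with total time $O(N^{3-\varepsilon})$ would thus decide orthogonality in $O(m^{3-\varepsilon/2})$ time, contradicting Lemma 13. □

## 6. Further Applications

### 6.1. Search Trees with New Weights

In the search tree example of Bein et al., each new key brings its own weight. The corresponding insertion at a finger supplies a weight for the new key and weights for the two gaps that replace the old gap. This changes $c(x_i,y_j)$ for all $i$ and $j$, so Theorem 1 does not apply directly.

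THEOREM 4. *Suppose that key weights are positive integers, gap weights are nonnegative integers, and the total weight never exceeds a known bound $W$. Then an optimal binary search tree can be maintained under such insertions at one finger in $O(N\log^2W)$ amortized time.*

PROOF. We first recall the standard bound on the height. In an optimal tree, let the internal node $u''$ be a grandchild of $u$. A single or double rotation raises the whole subtree of $u''$. It lowers only $u$ and the other subtree of $u$, each by one level. By optimality, the subtree of $u''$ has at most half the weight of the subtree of $u$. The height is therefore $O(\log W)$.

Use sentinels $-\infty$ and $+\infty$ as the first and last keys. Costs on one side of the finger never change. Across the finger,

$$c(x_i,y_j)=\omega-\omega_i-\omega'_j.$$

Here $\omega$ is the current total weight, $\omega_i$ is the weight at or to the left of $x_i$, and $\omega'_j$ is the weight at or to the right of $y_j$. Only $\omega$ changes over time.

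Charge each node $(x_i,y_j)$ only $-\omega_i-\omega'_j$. Under this charge, let $P^d_{i,j}$ be the least cost of a tree on the keys of Definition 3 in which the leaf $(x_i,y_j)$ has depth $d$. The nodes across the finger are exactly the ancestors of this leaf, so the true optimum is $\min_d\,(P^d_{I,J}+d\omega)$.

The proof of Lemma 4 gives (4) for $P^d$, with $E_{i,j}$ replaced by $P^{d-1}_{i,j}-\omega_i-\omega'_j$. The base value is $P^0_{0,0}=0$. All other entries with $d=0$ or $(i,j)=(0,0)$ are infeasible. They may be given the value $NW+1$, because true node costs are nonnegative and the true optimum is at most $NW$.

We run the algorithm of Section 3 for each of the $O(\log W)$ depths, in increasing order of $d$ at each insertion. Since $N\le W+2$, each depth costs $O(N\log W)$ amortized time. □

### 6.2. Worst-Case Time and a Second Finger

A *triangle query* to a fixed $m\times m$ matrix $M$ supplies vectors $u$ and $v$ and asks for

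$$\max_{a,b}\ \big(u(a)+M(a,b)+v(b)\big).$$

With entries $0$ and $1$, this contains the online vector-matrix-vector problem of Henzinger et al. [2015]. A batch of $m$ queries finds the weight of a heaviest triangle in a graph on $m$ vertices. That problem was only recently solved in truly subcubic time [Alman and Vassilevska Williams 2026], and we know of no near-quadratic algorithm for it. The next theorem assumes no conjecture about either problem.

THEOREM 5. *Let all entries of $M$ and of the queries be integers between $0$ and $W$. Each of the following reductions uses integer costs at most $Wm^{O(1)}$. Up to logarithmic factors, each needs $O(m^2)$ setup time and $O(m)$ additional time per query.*

(a) *Any one query can be answered by one interior insertion into an instance with $O(m)$ keys that depends only on $M$ and $W$.*

(b) *Any $m$ queries can be answered online by $4m$ insertions at two fingers, with $O(m)$ keys.*

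(c) *Any $m$ queries can be answered online by $2m$ insertions at one finger and $m$ insertions at each end, with $O(m\log m)$ keys.*

PROOF. Divide all entries by $3W$, and multiply all costs by $3W$ at the end. Pad with zeros so that $m$ is a power of two and $M$ vanishes on the rim. The padding does not change the answers. The bounds on costs and time follow from Observation 4.

(a) Take keys $A<d<z<d'<B$, with $|A|=|B|=m$. On $A\times\{d,z,d'\}$, let $g$ have the columns

$$0,\qquad 2(m-a)-u(a),\qquad 4(m-a).$$

On $\{d,z,d'\}\times B$, let $g'$ have the rows

$$4(b+1),\qquad 2(b+1)-v(b),\qquad 0.$$

Both matrices are graded. Put $c=\hat g+\hat g'+5m\chi_{\{z\}}$. The roots $d$ and $d'$ give $T(a,z)=g(a,z)$ and $T(z,b)=g'(z,b)$. The toll then forces the root $z$ for $(a,b)$. So, against the reference $u=v=0$, the gain is $u(a)+v(b)$. Apply the reward $M$ and collapse. Only costs that involve $z$ depend on $u$ or $v$, and we take $z$ as the inserted key.

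(b) Start with the trivial instance of type $(m,m)$ and apply the reward $M$. Copy along the identity with a driver for the vectors $v_\tau$. Do the same on the left for the vectors $u_\tau$. The gain in round $\tau$ is $u_\tau(a)+M(a,b)+v_\tau(b)$. Collapse.

(c) Proceed as in (b) until the gain is $M(a,b)+v_\tau(b)$. Two folds followed by a stretch with $q'=m$ replace a gain $G(a,y)$ by

$$\max_{\beta\in\{0,1\}}G\big(a,(a+2y+\beta)\bmod m\big).$$

After $\log_2m$ repetitions, the chosen bits range over all residues modulo $m$. The gain is then $\Gamma_\tau(a)=\max_b\,(M(a,b)+v_\tau(b))$ in every column.

Make the reference strict, and call its table $T$. Apply the mirror image of Lemma 7, with the empty side instance, a new left port $s_m<\dots<s_1$, and

$$g(s_\tau,a)=T(0,\tau-1)-T(a,\tau-1)+\tau-u_\tau(a).$$

By strictness, row $s_\tau$ minus row $s_{\tau-1}$ is nonnegative and nondecreasing, where row $s_0$ is taken to be zero. So $g$ is graded. Its entries have an upper bound that does not depend on the queries, so $V$ can be fixed in advance.

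Initially, omit both outer ports. In round $\tau$, advance the driver, insert $s_\tau$ at the left end, and insert key $\tau-1$ of the right port at the right end. By (6), the optimum is then a known quantity minus $\max_a\,(u_\tau(a)+\Gamma_\tau(a))$. □

By (b) and (c), a near-linear amortized bound for two fingers, or for one finger together with the two ends, would give a near-quadratic algorithm for heaviest triangles with polynomially bounded integer weights. By (a), so would a near-linear worst-case bound for one finger, because an insertion can be undone by logging its writes to memory.

*Note:* Part (a) has a converse. For keys $x<y$, let $E(x,y)$ be $c(x,y)$ plus the optimum obtained after deleting all keys strictly between $x$ and $y$. This matrix can be computed in advance in polynomial time. After an interior key $z$ is inserted, the optimum is

$$\min_{x<z<y}\big(T(x,z)+E(x,y)+T(z,y)\big),$$

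and Lemma 2 supplies the two vectors in $O(N)$ time. Thus, given polynomial preprocessing, one interior insertion and one triangle query reduce to each other with near-linear overhead.
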